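\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\labelindent\relax
\usepackage{enumitem}
\setlist[enumerate]{leftmargin=*}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\at}{\tilde{A}}
\newcommand{\bt}{\tilde{B}}
\newcommand{\mb}{\overline{m}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\def\X{\mathcal{X}}
\def\C{\mathcal{C}}

\title{\LARGE \bf A Short Proof of the KKL-based Interval Observer Theorem for Lipschitz Backward Distinguishable Discrete-time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
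This work gives a short, self-contained proof of a theorem of Dinh and Tran. For a Lipschitz backward distinguishable discrete-time system with Lipschitz inverse dynamics and output map, and with known bounds on the initial state and the noise, their Kazantzis-Kravaris/Luenberger (KKL) design with sufficiently fast target dynamics is an interval observer, and it converges arbitrarily fast without noise. In companion coordinates, the target dynamics are close to a nilpotent shift, whose KKL transformation is the distinguishability map itself. One continuity argument then gives the existence, Lipschitz continuity and Lipschitz injectivity of the transformation. It also gives a speed threshold that does not depend on the controllable Schur pairs used in the design.
\end{abstract}

\section{Introduction}
An interval observer turns known bounds on the initial state and on the uncertainties into guaranteed bounds on the current state. The notion is due to Gouz\'e et al.~\cite{gouze} and is surveyed in \cite{survey}. Designs usually rely on non-negative error dynamics. For stable linear discrete-time dynamics, Mazenc et al.~\cite{mazenc} obtain this property by a bounded time-varying change of coordinates.

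The Kazantzis-Kravaris/Luenberger (KKL) method \cite{andrieu} maps a nonlinear system into a stable linear filter of its output. In discrete time, Brivadis et al.~\cite{brivadis} construct the transformation as a series. Tran and Bernard \cite{tran} prove that it is Lipschitz injective when the system is Lipschitz backward distinguishable and the filter is fast enough. Combining these results with \cite{mazenc}, Dinh and Tran \cite[Theorem 1]{source} obtain an interval observer. Their proof, the only one we know, bounds the series term by term and splits each output block into a head and a tail. It estimates the head from below and the tail from above, and compares the two. The related later works \cite{linear} and \cite{recurrent} concern linear systems and continuous-time plants, respectively.

In this paper, we prove the same theorem, for the same observer and under the same assumptions (Assumptions \ref{ass_sys} and \ref{ass_w} below), without this analysis of the series. The filter matrix is $A=\gamma\at$ with $\gamma$ small. Its limit $A=0$ retains only the last output, which is why terms of different orders in $\gamma$ have to be compared. In the basis given by the controllability matrix, the limit is instead a shift register. Its KKL equation is uniquely solvable because the shift is nilpotent, and the solution is Lipschitz injective by assumption. Both properties survive small perturbations. The perturbation depends only on the eigenvalues of $A$, so one threshold on $\gamma$ serves all controllable Schur pairs, whereas the threshold in \cite{source} depends on the pairs. The rest of the proof consists in reading the observer as three exact identities evaluated on boxes.

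Several ingredients are known. The link between shift registers and delay maps is used in reservoir computing \cite{hart,grigoryeva}, a field close to KKL theory \cite{bizyaeva}. The nearest precedent for our argument is \cite[Lemmas 2.3.5 and 2.3.6]{hart}, where a shift matrix (a device credited there to Shi and Han) is perturbed to obtain a non-empty open set of reservoirs that embed a compact manifold. What we add is that \emph{every} fast enough filter of the form used in \cite{source} is similar to such a perturbation. Evaluating identities on boxes is the inclusion principle of interval analysis \cite{moore}, and our left inverse is McShane's formula \cite{mcshane}. None of these works is needed to check the proof. We use only textbook facts: the Cayley--Hamilton theorem, the real Jordan form, and the fact that the invertible bounded operators on a Banach space form an open set on which inversion is continuous.

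\textit{Notations:} Inequalities are understood entry by entry. We use the $\infty$-norm $\|\cdot\|$ and its induced matrix norm, and $\Lip(\varphi)$ is the least Lipschitz constant of a map $\varphi$. For a matrix $H$, let $H^\oplus=\max\{H,0\}$, $H^\ominus=H^\oplus-H$ and $|H|=H^\oplus+H^\ominus$; the matrices $H$ and $|H|$ have the same norm. A box $[a]=[a^-,a^+]$ has width $\delta a=a^+-a^-$, and boxes are added by adding their endpoints. The $j$-th iterate of $f^{-1}$ is $f^{-j}$.

\begin{definition}\label{def_io}
Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k),\qquad y_k=h(x_k)+w_k,
\end{equation}
with $x_k\in\RR^{n_x}$, $y_k\in\RR^{n_y}$, and known boxes $[x_0]\ni x_0$ and $[w_k]\ni w_k$. A recursion that computes boxes $[x_k]$ from these boxes and the measurements is an \emph{interval observer} if:
\begin{enumerate}
\item $x_k\in[x_k]$ for all $k\ge1$;
\item $\|\delta x_k\|\to0$ in the absence of noise.\footnote{As in the proof in \cite{source}, this means $w_k^-=w_k^+=0$ for all $k$. The condition $w_k=0$ alone cannot suffice for any observer: if $f=h=\mathrm{id}$ on $\RR$ and $[x_0]=[w_k]=[-1,1]$, the measurements $y_k=0$ are consistent with every state in $[-1,1]$.}
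\end{enumerate}
\end{definition}

We use two operations on boxes. For a matrix $H$, set
\[
H[a]=[H^\oplus a^--H^\ominus a^+,\ H^\oplus a^+-H^\ominus a^-].
\]
For an $\ell$-Lipschitz map $F$, let $\II_{F,\ell}[a]$ be the intersection of the two closed balls of radius $\ell\|\delta a\|$ centered at $F(a^+)$ and $F(a^-)$. This is the box $[b]$ given by
\begin{align*}
b_i^+&=\min\{F(a^+)_i,F(a^-)_i\}+\ell\|\delta a\|,\\
b_i^-&=\max\{F(a^+)_i,F(a^-)_i\}-\ell\|\delta a\|.
\end{align*}
The first operation is standard \cite{survey} and the second comes from \cite{source}. Lemma \ref{lem_R} and the idea of using rotating coordinates are due to \cite{mazenc}. We include the proofs.

\begin{lemma}\label{lem_box}
If $a\in[a]$, then $Ha\in H[a]$ and $F(a)\in\II_{F,\ell}[a]$. The width of $H[a]$ is $|H|\delta a$, and that of $\II_{F,\ell}[a]$ has norm at most $2\ell\|\delta a\|$.
\end{lemma}
\begin{proof}
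The inclusions hold because $H=H^\oplus-H^\ominus$ with $H^\oplus,H^\ominus\ge0$, and because $\|a-a^\pm\|\le\|\delta a\|$. The widths are read from the definitions.
\end{proof}

\begin{lemma}\label{lem_R}
For every real Schur matrix $J$, there are invertible real matrices $(R_k)_{k\in\NN}$, bounded together with their inverses, such that $R_{k+1}JR_k^{-1}$ is a constant non-negative Schur matrix.
\end{lemma}
\begin{proof}
After a constant change of basis, it suffices to treat one real Jordan block. It has $p$ diagonal blocks $rQ$, with identity blocks just above them, where $0\le r<1$ and $Q$ is $\pm1$ or a plane rotation. Take the orthogonal matrices
\[
R_k=\diag(Q^{-k-1},\ldots,Q^{-k-p}).
\]
The $(j,j)$ block of $R_{k+1}JR_k^{-1}$ is $Q^{-k-1-j}(rQ)Q^{k+j}=rI$, the $(j,j+1)$ block is $Q^{-k-1-j}Q^{k+j+1}=I$, and all other blocks vanish.
\end{proof}

\section{Main Results}
\subsection{Problem Statement}
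The hypotheses are those of \cite{source}.

\begin{assumption}\label{ass_sys}
System \eqref{eq:sys} has the following properties:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The initial state lies in a non-empty set $\X_0$ contained in a known box $[x_0]$, and solutions starting in $\X_0$ remain in a set $\X\supset\X_0$;
\item\label{A2} $f$ has an inverse $f^{-1}$ defined on $\RR^{n_x}$;
\item\label{A3} $f^{-1}$ and $h$ are Lipschitz on $\RR^{n_x}$, with constants $c_f$ and $c_h$;
\item\label{A4} The system is Lipschitz backward distinguishable on $\X$, in the sense of Definition \ref{def_obs}.
\end{enumerate}
\end{assumption}

\begin{definition}\label{def_obs}
System \eqref{eq:sys} is \emph{Lipschitz backward distinguishable} on $\X$ if, for some positive integers $m_1,\ldots,m_{n_y}$ and some $c_o>0$, the map $\OO=(\OO_1,\ldots,\OO_{n_y})$ with
\[
\OO_i=(h_i\circ f^{-1},\ldots,h_i\circ f^{-m_i})
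\]
satisfies $\|\OO(x_a)-\OO(x_b)\|\ge c_o\|x_a-x_b\|$ for all $x_a,x_b\in\X$.
\end{definition}

Put $n_z=\sum_i m_i$ and $\mb=\max_i m_i$. A \emph{design} is a choice, for each $i$, of a controllable pair $(\at_i,\bt_i)\in\RR^{m_i\times m_i}\times\RR^{m_i}$ with $\at_i$ Schur. Given a design and $\gamma\in(0,1]$, let
\begin{align*}
A&=\gamma\at=\gamma\diag(\at_1,\ldots,\at_{n_y}),\\
B&=\diag(\bt_1,\ldots,\bt_{n_y}).
\end{align*}
The observer is built on a solution $T$ of the KKL equation
\begin{equation}\label{eq:kkl}
T\circ f=AT+Bh.
\end{equation}

\subsection{Properties of $T$}
\begin{lemma}\label{lem_T}
Under Assumption \ref{ass_sys}, there is $\gamma^\star\in(0,1]$, depending only on $f$, $h$, $c_o$ and the $m_i$, with the following property. For every design there are $c_L,c>0$ such that, for every $\gamma\in(0,\gamma^\star)$ and with $\ell=c/\gamma^{\mb-1}$, some maps $T:\RR^{n_x}\to\RR^{n_z}$ and $T^*:\RR^{n_z}\to\RR^{n_x}$ satisfy:
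\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} $T$ solves \eqref{eq:kkl} on $\X$;
\item\label{P2} $\|x_a-x_b\|\le\ell\|T(x_a)-T(x_b)\|$ for all $x_a,x_b\in\X$;
\item\label{P3} $T$ is $c_L$-Lipschitz;
\item\label{P4} $T^*$ is $\ell$-Lipschitz and $T^*(T(x))=x$ for all $x\in\X$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{First, we pass to companion coordinates.} Let $K=\diag(K_1,\ldots,K_{n_y})$, where
\[
K_i=\begin{pmatrix}\bt_i&\gamma\at_i\bt_i&\cdots&(\gamma\at_i)^{m_i-1}\bt_i\end{pmatrix}
\]
is invertible by controllability. Set $M=K^{-1}AK$ and $G=K^{-1}B$. The $i$-th block of $G$ is $(1,0,\ldots,0)^\top$. By Cayley--Hamilton, the $i$-th block of $M$ is the companion matrix of $\gamma\at_i$. It has ones on the subdiagonal, and its last column consists, up to sign, of the elementary symmetric functions of degrees $1,\ldots,m_i$ of the eigenvalues of $\gamma\at_i$. These eigenvalues have modulus less than $\gamma\le1$. Hence
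\begin{equation}\label{eq:close}
\|M-N\|\le2^{\mb}\gamma,
\end{equation}
where $N$ is the block shift matrix that retains only those subdiagonal ones. Neither $N$ nor $G$ depends on $\gamma$ or on the design. Moreover, by the definition of $\OO$,
\begin{equation}\label{eq:shift}
\OO\circ f=N\OO+Gh.
\end{equation}

\emph{Second, we perturb \eqref{eq:shift}.} Let $\LL$ be the Banach space of Lipschitz maps $\RR^{n_x}\to\RR^{n_z}$, with norm $\|\varphi\|_\LL=\|\varphi(0)\|+\Lip(\varphi)$. By \ref{A3}, it contains $\OO$ and $g=Gh\circ f^{-1}$, and $\varphi\mapsto\varphi\circ f^{-1}$ is a linear operator on $\LL$ of norm at most $q=1+c_f+\|f^{-1}(0)\|$. Therefore
\[
L_H\varphi=\varphi-H\varphi\circ f^{-1}
\]
defines a bounded operator that depends continuously on $H\in\RR^{n_z\times n_z}$. The equation $L_H\varphi=g$ is equivalent to $\varphi\circ f=H\varphi+Gh$.

Since $N^{\mb}=0$, the operator $L_N$ is the identity minus a nilpotent operator. So it is invertible, and $L_N^{-1}g=\OO$ by \eqref{eq:shift}. Consequently $L_H$ is invertible for $H$ near $N$, and $L_H^{-1}g\to\OO$ in $\LL$ as $H\to N$. By \eqref{eq:close}, there is $\gamma^\star\in(0,1]$, independent of the design, such that for $\gamma<\gamma^\star$ the map $\Phi=L_M^{-1}g$ exists and
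\begin{equation}\label{eq:near}
\Lip(\Phi-\OO)\le c_o/2.
\end{equation}

\emph{Finally, we change coordinates back.} The map $T=K\Phi$ solves \eqref{eq:kkl} everywhere, which gives \ref{P1}. Let $\C$ be the value of $K$ at $\gamma=1$. The columns of $K$ are those of $\C$ multiplied by numbers in $[\gamma^{\mb-1},1]$, so $\|K\|\le\|\C\|$ and $\|K^{-1}\|\le\|\C^{-1}\|/\gamma^{\mb-1}$. Thus \ref{P3} holds with $c_L=\|\C\|(\Lip(\OO)+c_o/2)$. For $x_a,x_b\in\X$, \ref{A4} and \eqref{eq:near} give
\begin{align*}
\tfrac{c_o}{2}\|x_a-x_b\|&\le\|\Phi(x_a)-\Phi(x_b)\|\\
&\le\|K^{-1}\|\,\|T(x_a)-T(x_b)\|,
\end{align*}
which is \ref{P2} with $c=2\|\C^{-1}\|/c_o$. Define
\[
T^*(z)_i=\inf_{\xi\in\X}\{\xi_i+\ell\|z-T(\xi)\|\},\qquad i=1,\ldots,n_x.
\]
At $z=T(x)$ with $x\in\X$, every term is at least $x_i$ by \ref{P2}, and the term $\xi=x$ equals $x_i$. An infimum of $\ell$-Lipschitz functions that is finite at one point is finite and $\ell$-Lipschitz everywhere. This proves \ref{P4}.
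\end{proof}

\subsection{Interval Observer Design}
\begin{assumption}\label{ass_w}
For every $k\in\NN$, a box $[w_k]$ containing $w_k$ is known.
\end{assumption}

Call a sequence $(R_k)_{k\in\NN}$ of invertible real matrices \emph{admissible} if $P=R_{k+1}AR_k^{-1}$ is a constant non-negative Schur matrix and $\|R_k\|+\|R_k^{-1}\|\le\sigma$ for some $\sigma$ and all $k$. With $[v_k]=[y_k-w_k^+,\,y_k-w_k^-]$, the observer of \cite{source} reads
\begin{subequations}\label{eq:obs}
\begin{align}
[\hat z_0]&=R_0\big(\II_{T,c_L}[x_0]\big),\label{eq:obs0}\\
[\hat z_{k+1}]&=P[\hat z_k]+(R_{k+1}B)[v_k],\label{eq:obs1}\\
[x_k]&=\II_{T^*,\ell}\big(R_k^{-1}[\hat z_k]\big),\qquad k\ge1.\label{eq:obs2}
\end{align}
\end{subequations}
Only the notation differs from \cite{source}. The inner boxes in \eqref{eq:obs0} and \eqref{eq:obs2} are called $[z_0^-,z_0^+]$ and $[z_k^-,z_k^+]$ there and, since $P\ge0$, \eqref{eq:obs1} expands to
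\begin{multline*}
\hat z_{k+1}^\pm=P\hat z_k^\pm+R_{k+1}By_k\\
+(R_{k+1}B)^\ominus w_k^\pm-(R_{k+1}B)^\oplus w_k^\mp.
\end{multline*}

\begin{theorem}\label{theo}
Let Assumptions \ref{ass_sys} and \ref{ass_w} hold. Take any design and any $\gamma\in(0,\gamma^\star)$. Then an admissible sequence $(R_k)_{k\in\NN}$ exists, and so do $T,T^*,c_L,c$ satisfying \ref{P1}--\ref{P4}. For every such choice, \eqref{eq:obs} is an interval observer for \eqref{eq:sys}, and there is $\kappa>0$ such that, for all solutions and all $k\ge1$,
\begin{equation}\label{eq:width}
\|\delta x_k\|\le\frac{\kappa}{\gamma^{\mb-1}}\Big(\gamma^k\|\delta x_0\|+\sum_{j=0}^{k-1}\gamma^{k-1-j}\|\delta w_j\|\Big).
\end{equation}
The choices can be made so that $\kappa$ does not depend on $\gamma$. In the absence of noise, $\|\delta x_k\|\le\kappa\gamma^{k-\mb+1}\|\delta x_0\|$, so the convergence is arbitrarily fast as $\gamma\to0$.
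\end{theorem}

\begin{proof}
Lemma \ref{lem_T} provides $T,T^*,c_L,c$. Lemma \ref{lem_R}, applied to $\at$, provides a sequence that is admissible for all $\gamma\in(0,1]$. With these choices, $c_L$, $c$ and $\sigma$ do not depend on $\gamma$.

Now take any choice as in the statement, and put $\hat z_k=R_kT(x_k)$ and $v_k=h(x_k)\in[v_k]$. By \ref{A1}, \ref{P1} and \ref{P4},
\begin{align*}
\hat z_0&=R_0T(x_0),\\
\hat z_{k+1}&=P\hat z_k+R_{k+1}Bv_k,\\
x_k&=T^*(R_k^{-1}\hat z_k).
\end{align*}
These are the equations \eqref{eq:obs} with points in place of boxes. Lemma \ref{lem_box} and induction give $\hat z_k\in[\hat z_k]$, and then $x_k\in[x_k]$.

Lemma \ref{lem_box} also gives the widths:
\begin{align*}
\|\delta\hat z_0\|&\le2\sigma c_L\|\delta x_0\|,\\
\delta\hat z_{k+1}&=P\,\delta\hat z_k+|R_{k+1}B|\,\delta w_k,\\
\|\delta x_k\|&\le2\sigma\ell\|\delta\hat z_k\|.
\end{align*}
By telescoping, $P^n=R_nA^nR_0^{-1}$. Hence $\|P^n\|\le\sigma^2\mu\gamma^n$, where $\mu=\sup_{n\ge0}\|\at^n\|$ is finite because $\at$ is Schur. Solving the middle recursion yields \eqref{eq:width} with $\kappa=2c\sigma^4\mu\max\{2c_L,\|B\|\}$. In particular, $\|\delta x_k\|\to0$ in the absence of noise.
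\end{proof}

\begin{remark}
The threshold can be made explicit. We have $\|L_N^{-1}\|\le\mb q^{\mb-1}$, so $E=L_N^{-1}(L_N-L_M)$ has norm at most $\eta=\mb(2q)^{\mb}\gamma$. If $\eta<1$, then $\Phi=(I-E)^{-1}\OO$, and the Neumann series gives $\|\Phi-\OO\|_\LL\le\eta\|\OO\|_\LL/(1-\eta)$. One may therefore take
\[
\gamma^\star=\frac{c_o}{\mb(2q)^{\mb}\,(c_o+2\|\OO\|_\LL)}.
\]
For a particular design, this value may be smaller than the one computed inside the proof of \cite[Lemma 3]{source}. That lemma, like ours, asserts the existence of some threshold. For completeness, the Appendix covers the range computed there as well.
\end{remark}

\section{An Illustrative Example}
The perturbation can be seen in closed form on the example of \cite{source}:
\begin{align*}
f(x)&=\big(x_1-\tau x_2,\ \tau x_1+(1-\tau^2)x_2\big),\\
h(x)&=x_1^2-x_2^2+x_1+x_2.
\end{align*}
For $0<\tau<\sqrt2$, the linear map $f$ has determinant $1$ and trace $2-\tau^2$, so its eigenvalues are $e^{\pm\mathrm{i}\theta}$ with $0<\theta<\pi/2$. Write $x_1+x_2=u+\bar u$, where $u$ is a complex-valued linear form with $u\circ f=e^{\mathrm{i}\theta}u$. The forms $u$ and $\bar u$ are independent. Exchanging $x_1$ and $x_2$ conjugates $f$ to $f^{-1}$ and fixes $x_1+x_2$, so it exchanges $u$ and $\bar u$. Hence $x_1-x_2=\beta(u-\bar u)$ for some $\beta\in\mathbb{C}$, and
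\[
h=u+\bar u+\beta u^2-\beta\bar u^2=\sum_\lambda h_\lambda,\qquad h_\lambda\circ f=\lambda h_\lambda,
\]
where $\lambda$ runs over the four distinct numbers $e^{\pm\mathrm{i}\theta}$, $e^{\pm2\mathrm{i}\theta}$. With $m_1=4$,
\[
\OO=\sum_\lambda(\lambda^{-1},\ldots,\lambda^{-4})^\top h_\lambda=\sum_\lambda(\lambda I-N)^{-1}Gh_\lambda.
\]
Inverting a Vandermonde matrix shows that $u$ and $\bar u$, and hence $x$, are linear functions of $\OO(x)$. So \ref{A4} holds with order $4$, as conjectured for small $\tau$ in \cite{source}.

Take $\X_0=\X=\{x:|u(x)|\le r\}$, which is compact and invariant under $f$ and $f^{-1}$, and replace $h$ outside $\X$ by a Lipschitz extension. Then Assumption \ref{ass_sys} holds. On $\X$, the equation $\Phi\circ f=M\Phi+Gh$ is solved by
\[
\Phi=\sum_\lambda(\lambda I-M)^{-1}Gh_\lambda,
\]
which is the formula for $\OO$ with $N$ replaced by the nearby matrix $M$.

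\section{Conclusion}
Under the assumptions of Dinh and Tran, the KKL transformation of a fast filter is, up to a change of basis, a small Lipschitz perturbation of the distinguishability map. This observation replaces the series estimates behind their interval observer theorem, and it shows that one threshold on $\gamma$ serves all designs. The constants $c_L$, $c$ and $\kappa$ still depend on the design, and we have not tried to optimize them.

\appendix
This appendix is not used in the proof of Theorem \ref{theo}. It restates the estimate of \cite{tran,source} in our coordinates, to cover the numerical range of \cite{source}. Let $0<c_c\le1/\|\C^{-1}\|$. That range consists of the $\gamma\in(0,1]$ such that $\gamma\|\at\|\max\{1,c_f\}<1$ and $\varepsilon<c_o$, where
\[
\varepsilon=\frac{\gamma c_L}{c_c}\max_i(\|\at_i\|c_f)^{m_i},\qquad
c_L=\frac{\|B\|c_hc_f}{1-\gamma\|\at\|c_f}.
\]
Since $\|f^{-j}(x)-x\|\le j\max\{1,c_f\}^j\|f^{-1}(x)-x\|$, the series $T=\sum_{j\ge0}A^jBh\circ f^{-j-1}$ converges pointwise. Its sum solves \eqref{eq:kkl} and is $c_L$-Lipschitz. Its $i$-th block satisfies
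\[
K_i^{-1}T_i-\OO_i=K_i^{-1}(\gamma\at_i)^{m_i}T_i\circ f^{-m_i},
\]
and $\|K_i^{-1}\|\le\gamma^{1-m_i}/c_c$. Thus $\Lip(K^{-1}T-\OO)\le\varepsilon$. The last step of the proof of Lemma \ref{lem_T} now gives \ref{P2} and \ref{P4} with $c=\|\C^{-1}\|/(c_o-\varepsilon)$. The proof of Theorem \ref{theo} then gives $x_k\in[x_k]$ and \eqref{eq:width}, with $\kappa$ depending on $\gamma$. Convergence in the absence of noise follows from $P^n\to0$.

\begin{thebibliography}{99}
\bibitem{gouze} J.-L. Gouz\'e, A. Rapaport, and M. Z. Hadj-Sadok, ``Interval observers for uncertain biological systems,'' \emph{Ecological Modelling}, vol. 133, pp. 45--56, 2000.
\bibitem{survey} D. Efimov and T. Ra\"issi, ``Design of interval observers for uncertain dynamical systems,'' \emph{Automation and Remote Control}, vol. 77, pp. 191--225, 2016.
\bibitem{mazenc} F. Mazenc, T. N. Dinh, and S.-I. Niculescu, ``Interval observers for discrete-time systems,'' \emph{Int. J. Robust Nonlinear Control}, vol. 24, 2014.
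\bibitem{andrieu} V. Andrieu and L. Praly, ``On the existence of a Kazantzis--Kravaris/Luenberger observer,'' \emph{SIAM J. Control Optim.}, vol. 45, 2006.
\bibitem{brivadis} L. Brivadis, V. Andrieu, and U. Serres, ``Luenberger observers for discrete-time nonlinear systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.
\bibitem{tran} G. Q. B. Tran and P. Bernard, ``Arbitrarily fast robust KKL observer for nonlinear time-varying discrete systems,'' \emph{IEEE Trans. Automat. Control}, 2024; preprint hal-03979381.
\bibitem{source} T. N. Dinh and G. Q. B. Tran, ``A unified KKL-based interval observer for nonlinear discrete-time systems,'' arXiv:2401.14505, 2024.
\bibitem{linear} T. N. Dinh and G. Q. B. Tran, ``Systematic interval observer design for linear systems,'' \emph{Automatica}, vol. 180, 112477, 2025.
\bibitem{recurrent} V. Andrieu, P. Bernard, L. Brivadis, L. Praly, and C. Wolf, ``Provable state estimation with recurrent models,'' arXiv:2611.09217, 2026.
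\bibitem{hart} A. Hart, J. Hook, and J. Dawes, ``Embedding and approximation theorems for echo state networks,'' \emph{Neural Networks}, 2020; arXiv:1908.05202.
\bibitem{grigoryeva} L. Grigoryeva, A. Hart, and J.-P. Ortega, ``Learning strange attractors with reservoir systems,'' arXiv:2108.05024, 2021.
\bibitem{bizyaeva} A. Bizyaeva, F. Casta\~nos, and J. A. Moreno, ``A KKL observer perspective on reservoir computing,'' arXiv:2610.04343, 2026.
\bibitem{moore} R. E. Moore, \emph{Interval Analysis}. Prentice-Hall, 1966.
\bibitem{mcshane} E. J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol. 40, pp. 837--842, 1934.
\end{thebibliography}
\end{document}
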